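\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Xhat}{\widehat X}
\newcommand{\Dhat}{\widehat D}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vecc}{vec}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Asymptotic Normality for\\
Principal Components Network Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

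\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Hayes, Fredrickson and
Levin that least squares regression on a spectral network embedding, with
sandwich standard errors, is asymptotically normal up to an orthogonal
transformation. We align the embedding directly with the latent positions. The
eigenvector equation then yields one deterministic inequality, and two uses of
that inequality control all of the embedding error. The proof needs no
concentration inequality, no subspace perturbation theorem and no row-wise
analysis of eigenvectors. It covers random dot product graphs and sub-gamma
networks together, and requires only four moments of the edge noise.
\end{abstract}

\section{Introduction}

Outcomes measured on the nodes of a network often depend on the same hidden
traits that determine which nodes connect. A convenient way to account for these
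traits is to estimate them by the leading eigenvectors of the adjacency matrix,
and to use the estimates in a regression. This raises the question of whether the
usual standard errors remain valid, since every estimated regressor depends on
the whole network.

\citet[Theorem 9]{hayes2025}, henceforth HFL, answered this question. They showed
that the least squares coefficients, standardized by their sandwich covariance
estimates, are asymptotically standard normal after an orthogonal change of
coordinates, and they used this to estimate network-mediated causal effects.
Their proof expands the embedding error into six terms, following
\citet{levin2022}, and bounds each term against the latent positions, the
regression errors and the covariates. It also draws on matrix concentration,
principal angle bounds, a covering argument, the Frisch--Waugh--Lovell theorem,
and a uniform bound on the rows of the embedding error.

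Our proof makes two simplifications. The first concerns the coefficients. Write
the adjacency matrix as $A=XX^T+E$, and let $Z$ be the embedding, rotated so that
$X^TZ$ is symmetric and positive semi-definite. The eigenvector equation then
gives the exact identity
\[
  (Z^TZ)^2-(X^TZ)^2=Z^TEZ .
\]
Positive matrices whose squares are close are themselves close, and this leads in
a few lines to a bound on every linear functional of $Z-X$. That bound replaces
the six-term expansion. To apply it we need one variance calculation and the
crude estimate $\norm{E}=o_p(n)$.

The second simplification concerns the standard errors. The middle factor of a
sandwich estimator is an average of products of four terms, so by H\"older's
inequality it is insensitive to errors whose average fourth power is small. The
Frobenius bound on $Z-X$ already provides this, and no separate row-wise bound is
needed. Apart from elementary facts, the proof uses only Weyl's eigenvalue
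inequality and the Lindeberg--Feller theorem.

The closest earlier method comes from econometric factor analysis
\citep{bai2002,bai2003,bai2006}, in particular the streamlined treatment of
\citet{bai2020}. From that work we take the plan of bounding only the mean
squared embedding error and a few cross-products, the idea of substituting a first
bound back into the eigenvector equation, and the use of fourth moments to control
the noise. There the factors are aligned by a general invertible matrix, and
\citet{bai2020} move between five asymptotically equivalent choices of it. The
theorem of HFL calls for an orthogonal matrix, and the identity above lets us use
a single one throughout. Its ingredients are classical. The alignment is the
Procrustes solution of \citet{schonemann1966}, whose positivity is a standard tool
in low-rank optimization \citep{tu2016,ge2017}, and the comparison of square roots
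is the Frobenius case of an inequality of \citet{vanhemmen1980}. The sandwich
estimator and its consistency for observed regressors go back to
\citet{white1980}. For random dot product graphs, boundedness of the Frobenius
error is also known \citep{tang2017}. We prove each of these facts in the form we
use.

Other limit theorems for regression on spectral network features are given by
\citet{le2022}, \citet{chang2024}, \citet{li2025} and \citet{hayes2026}, who treat
subspace models, time series, projection parameters and peer effects,
respectively. \citet{zhong2026} derive general deterministic expansions for
aligned low-rank estimators from a Riemannian Newton step. Our argument needs no
expansion, because it never has to identify the leading term of the embedding
error.

\subsection*{Notation}

The spectral and Frobenius norms of a matrix $B$ are $\norm{B}$ and $\norm{B}_F$,
its $i$-th row is $B_i$, and $\vecc(B)$ stacks its columns. We use
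$\norm{BB'}_F\le\norm{B}\,\norm{B'}_F$ without comment. The symbol $\otimes$ is the
Kronecker product, and $B\succeq0$ means that $B$ is symmetric and positive
semi-definite. If $B$ has $n$ rows, we put
\[
  |B|_4=\Big(\frac1n\sum_{i=1}^n\norm{B_i}^4\Big)^{1/4}.
\]
This is a norm, and $n^{-1/2}\norm{B}_F\le|B|_4\le n^{-1/4}\norm{B}_F$. Limits are
taken as $n\to\infty$, and $C$ is a constant that may differ between occurrences.

\section{The Latent Space Regression Model}

Node $i\in\{1,\dots,n\}$ has an outcome $Y_i\in\R$, observed covariates
$W_i\in\R^{1\times q}$ and an unobserved position $X_i\in\R^{1\times d}$. In HFL,
$W_i$ consists of an intercept, a treatment and $p$ controls, so $q=p+2$. The
dimensions $q$ and $d$ are fixed and known. We stack the rows into $Y$, $W$ and
$X$, and write $D=[\,W\ \ X\,]$.

\subsection{Network Structure}

We observe a symmetric matrix $A\in\R^{n\times n}$. Let $E=A-XX^T$, and let $\cF$
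be the $\sigma$-field generated by $(W,X,Y)$.

\begin{assumption}[Edge noise]\label{ass:network}
Given $\cF$, the entries $E_{ij}$ with $i<j$ are independent and have mean zero.
There are constants $\sigma_n\ge1$ with $\sigma_n^2=o(\sqrt n)$ such that, for all
$i\le j$,
\[
  \E[E_{ij}^2\mid\cF]\le\sigma_n^2
  \qquad\text{and}\qquad
  \E[E_{ij}^4\mid\cF]\le n\sigma_n^4 .
\]
\end{assumption}

In the models of HFL, the nodal variables affect the network only through $X$
(see their Section 2.3 and Figure 2), so conditioning on $\cF$ is the same as
conditioning on $X$. We keep this convention in the examples. The first example is
the setting of their Theorem 9, and the second is that of the general version in
their appendix.

\begin{example}[Random dot product graph; \citealp{athreya2018}]\label{ex:rdpg}
The $X_i$ are i.i.d., any two points in their support have inner product in
$[0,1]$, and the edges are conditionally independent with
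$A_{ij}\sim\mathrm{Bernoulli}(X_iX_j^T)$. Then $|E_{ij}|\le1$, with or without
self-loops, and Assumption~\ref{ass:network} holds with $\sigma_n=1$.
\end{example}

\begin{example}[Sub-gamma network]\label{ex:subgamma}
The $X_i$ are i.i.d., and the $E_{ij}$ with $i\le j$ are conditionally independent
and centered, with $\log\E[e^{\pm tE_{ij}}\mid\cF]\le t^2\nu_n/\{2(1-b_nt)\}$ for
$0<t<1/b_n$. Put $s_n^2=\nu_n+b_n^2$. At $t=1/(2s_n)$,
\[
  \frac{t^4}{24}\,\E[E_{ij}^4\mid\cF]\le\E[\cosh(tE_{ij})\mid\cF]\le e^{1/4},
\]
so $\E[E_{ij}^4\mid\cF]\le(5s_n)^4$. Thus Assumption~\ref{ass:network} holds with
$\sigma_n=\max(1,5s_n)$ whenever $s_n^2=o(\sqrt n)$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the nonzero eigenvalues of $XX^T$. The
growth conditions of HFL include $\lambda_1=O(n)$ and
$\lambda_1s_n^2n^2\log^2n=o(\lambda_d^{7/2})$, which together force the stronger
bound $s_n^2\log^2n=o(\sqrt n)$. We do not use their other growth conditions.
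\end{example}

\begin{example}[Sparse graph]\label{ex:sparse}
In Example~\ref{ex:rdpg}, multiply the edge probabilities by $\rho_n\le1$, and let
$A$ be the adjacency matrix divided by $\rho_n$. The two moments are at most
$\rho_n^{-1}$ and $\rho_n^{-3}$. Assumption~\ref{ass:network} therefore holds with
$\sigma_n^2=\rho_n^{-1}$ when $n\rho_n$ grows faster than $\sqrt n$.
\end{example}

\subsection{Regression Structure}

\begin{assumption}[Outcome and mediator models]\label{ass:linear}
The triples $(W_i,X_i,Y_i)$, $i\ge1$, are independent. For fixed
$\beta=(\beta_w^T,\beta_x^T)^T\in\R^{q+d}$ and $\Theta\in\R^{q\times d}$,
\[
  Y=D\beta+\varepsilon,\quad \E[\varepsilon_i\mid D_i]=0,
  \qquad\text{and}\qquad
  X=W\Theta+\xi,\quad \E[\xi_i\mid W_i]=0 .
\]
\end{assumption}

\begin{assumption}[Moments]\label{ass:moments}
The variables $\norm{D_i}^4$ are uniformly integrable, and
$n^{-1}\sum_i\E\varepsilon_i^4$ is bounded. There are constant positive definite
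matrices $\Gamma_\beta$, $\Omega_\beta$ and $\Omega_\Theta$ such that, in
probability,
\[
  \frac{D^TD}{n}\to\Gamma_\beta,\qquad
  \frac1n\sum_i\varepsilon_i^2D_i^TD_i\to\Omega_\beta,\qquad
  \frac1n\sum_i\xi_i^T\xi_i\otimes W_i^TW_i\to\Omega_\Theta .
\]
\end{assumption}

We write $\Gamma_\Theta$ for the limit of $I_d\otimes W^TW/n$, and set
$\Sigma_\beta=\Gamma_\beta^{-1}\Omega_\beta\Gamma_\beta^{-1}$ and
$\Sigma_\Theta=\Gamma_\Theta^{-1}\Omega_\Theta\Gamma_\Theta^{-1}$. The nodes need
not be identically distributed, and the errors may be heteroscedastic.

\begin{remark}[Comparison of hypotheses]
These conditions hold in the setting of HFL. The linear models are their
Assumption 3. The three limits are their Assumption 4, since a limit of averages of
independent terms is constant by the zero--one law. Their Assumption 5 contains our
condition on $\varepsilon$. It also makes the entries of $W$ uniformly sub-Gaussian
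and gives the i.i.d.\ rows of $X$ a finite fourth moment, so $\norm{D_i}^4$ is
uniformly integrable. We have written out two conditions that they use without
listing them in the theorem. Independence across nodes appears in their
Assumption 1 and underlies the $M$-estimation results that they quote.
Nonsingularity of $\Omega_\beta$ and $\Omega_\Theta$ is needed to pass to the limit
in the inverse square roots of the covariance estimates.
\end{remark}

\section{Limit Theory for the Plug-in Estimators}

\subsection{Regression Coefficients}

\begin{definition}[Embedding]
Let the diagonal matrix $\widehat S$ contain the $d$ largest singular values of
$A$, and let the columns of $\widehat U$ be corresponding orthonormal left singular
vectors. The adjacency spectral embedding is $\Xhat=\widehat U\widehat S^{1/2}$.
\end{definition}

\begin{definition}[Coefficient and covariance estimators]\label{def:est}
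With $\Dhat=[\,W\ \ \Xhat\,]$, let
\[
  \widehat\beta=(\Dhat^T\Dhat)^{-1}\Dhat^TY,\qquad
  \widehat\Theta=(W^TW)^{-1}W^T\Xhat ,
\]
with residuals $\widehat\varepsilon=Y-\Dhat\widehat\beta$ and
$\widehat\xi=\Xhat-W\widehat\Theta$. For each of the two regressions, let
$\widehat\Sigma=\widehat\Gamma^{-1}\widehat\Omega\,\widehat\Gamma^{-1}$, where
\begin{align*}
  \widehat\Gamma_\beta&=\frac{\Dhat^T\Dhat}{n}, &
  \widehat\Omega_\beta&=\frac1n\sum_i\widehat\varepsilon_i^{\,2}\Dhat_i^T\Dhat_i,\\
  \widehat\Gamma_\Theta&=\frac{I_d\otimes W^TW}{n}, &
  \widehat\Omega_\Theta&=\frac1n\sum_i\widehat\xi_i^{\,T}\widehat\xi_i\otimes W_i^TW_i .
\end{align*}
\end{definition}

The proof shows that all inverses exist with probability tending to one. By
Examples~\ref{ex:rdpg} and~\ref{ex:subgamma}, the following statement covers both
the main theorem of HFL and its sub-gamma version.

\begin{theorem}\label{thm:main}
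Under Assumptions~\ref{ass:network}--\ref{ass:moments}, there are random orthogonal
matrices $Q_n\in\R^{d\times d}$ such that, with $R_\Theta=Q_n\otimes I_q$ and
$R_\beta=\diag(I_q,Q_n)$,
\begin{align*}
  \sqrt n\,\big(R_\Theta\widehat\Sigma_\Theta R_\Theta^T\big)^{-1/2}
    \vecc\big(\widehat\Theta Q_n^T-\Theta\big)&\to\cN(0,I_{qd}),\\
  \sqrt n\,\big(R_\beta\widehat\Sigma_\beta R_\beta^T\big)^{-1/2}
    \begin{pmatrix}\widehat\beta_w-\beta_w\\ Q_n\widehat\beta_x-\beta_x\end{pmatrix}
    &\to\cN(0,I_{q+d})
\end{align*}
in distribution. The convergence holds jointly, with independent limits.
\end{theorem}

The complete proof is in Appendix~\ref{app:main}.

\begin{remark}[Coordinates of the covariance estimates]
The matrices $R_\Theta$ and $R_\beta$ put the covariance estimates in the same
coordinates as the coefficients. HFL include these rotations in the covariance
propositions of their appendix, but omit them from the displayed theorem. They
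cannot be dropped. In Example~\ref{ex:rdpg}, take $d=1$, $\beta_x\ne0$ and
$W_i=(1,T_i)$. Let $X_i$ be uniform on $[-1,-1/2]$, $T_i$ a fair coin and
$\varepsilon_i$ standard normal, all independent. Choose the sign of $\Xhat$ so that
its entries have nonnegative sum. Lemma~\ref{lem:embedding}, applied to the
intercept, shows that $Q_n=-1$ with probability tending to one, and no other choice
makes $Q_n\widehat\beta_x$ consistent. Hence
$\widehat\Sigma_\beta\to J\Sigma_\beta J$ with $J=\diag(1,1,-1)$. This differs from
$\Sigma_\beta=\Gamma_\beta^{-1}$, because $\E X_i\neq0$.
\end{remark}

\subsection{Mediated Effects}

Let $\beta_t$ and $\theta_t$ be the entry of $\beta_w$ and the row of $\Theta$ that
belong to the treatment, and fix two treatment levels $t\ne t^*$. Under the
counterfactual assumptions of HFL, the natural direct and indirect effects are
$\Psi_{\rm nde}=(t-t^*)\beta_t$ and $\Psi_{\rm nie}=(t-t^*)\theta_t\beta_x$. Let
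$\widehat\Psi_{\rm nde}$ and $\widehat\Psi_{\rm nie}$ be the plug-in estimates. Using
subscripts for diagonal blocks of $\widehat\Sigma_\beta$ and
$\widehat\Sigma_\Theta$, put
\[
  \widehat v_{\rm nde}=(t-t^*)^2\,\widehat\Sigma_{\beta_t},\qquad
  \widehat v_{\rm nie}=(t-t^*)^2\big(\widehat\beta_x^T\widehat\Sigma_{\theta_t}\widehat\beta_x
    +\widehat\theta_t\widehat\Sigma_{\beta_x}\widehat\theta_t^{\,T}\big).
\]

\begin{corollary}\label{cor:causal}
Under Assumptions~\ref{ass:network}--\ref{ass:moments},
$\sqrt{n/\widehat v_{\rm nde}}\,(\widehat\Psi_{\rm nde}-\Psi_{\rm nde})\to\cN(0,1)$
in distribution. If $\theta_t$ and $\beta_x$ are not both zero, then also
$\sqrt{n/\widehat v_{\rm nie}}\,(\widehat\Psi_{\rm nie}-\Psi_{\rm nie})\to\cN(0,1)$.
\end{corollary}

\section{Discussion}

Two features of the argument may be useful in other problems.

\textbf{Aligning the positions avoids an expansion.} The usual analysis aligns the
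orthonormal eigenvectors, and must then move the aligning matrix past square roots
of the sample and population eigenvalue matrices. Each such move produces a
remainder. Aligning $\Xhat$ with $X$ produces none, and the population eigenvectors
never appear.

\textbf{One noise condition serves three purposes.} The condition
$\sigma_n^2=o(\sqrt n)$ separates the signal eigenvalues from the rest, makes the
cross-products of the embedding error negligible, and makes its average fourth power
vanish. No logarithmic factor is lost, because no tail bound is used. In
Example~\ref{ex:sparse} the condition asks for degrees of larger order than
$\sqrt n$. This is the scale at which \citet{cai2022} finds that bias begins to
affect regression on eigenvector centrality.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Take a (measurably chosen) singular value decomposition
$X^T\Xhat=O_1\Lambda O_2^T$, and define
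\[
  Q=Q_n=O_1O_2^T,\qquad Z=\Xhat Q^T,\qquad \Delta=Z-X,\qquad
  M=[\,W\ \ X\ \ \varepsilon\,].
\]
Then $X^TZ=O_1\Lambda O_1^T\succeq0$. By Assumption~\ref{ass:moments},
$\E|M|_4^4$ is bounded. Hence $|M|_4=O_p(1)$ and $\norm{M}_F=O_p(\sqrt n)$.

We deduce the theorem from two lemmas, which are proved in
Sections~\ref{app:embedding} and~\ref{app:score}. The first contains everything
that concerns the network.

\begin{lemma}[Embedding error]\label{lem:embedding}
Under Assumptions~\ref{ass:network}--\ref{ass:moments},
$\norm{\Delta}_F=O_p(\sigma_n)$ and $\norm{M^T\Delta}_F=O_p(\sigma_n^2)$.
\end{lemma}

The second is the ordinary central limit theorem for least squares scores.

\begin{lemma}[Scores]\label{lem:score}
Under Assumptions~\ref{ass:linear} and~\ref{ass:moments},
\[
  \frac1{\sqrt n}\begin{pmatrix}\vecc(W^T\xi)\\ D^T\varepsilon\end{pmatrix}
  \to\cN\big(0,\diag(\Omega_\Theta,\Omega_\beta)\big)\quad\text{in distribution.}
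\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Mark with a check the quantities of Definition~\ref{def:est} computed from $Z$ in
place of $\Xhat$. Substituting $Z=\Xhat Q^T$ gives
\begin{equation}\label{eq:equivariance}
  \check\Theta=\widehat\Theta Q^T,\quad
  \check\beta=R_\beta\widehat\beta,\quad
  \check\Sigma_\Theta=R_\Theta\widehat\Sigma_\Theta R_\Theta^T,\quad
  \check\Sigma_\beta=R_\beta\widehat\Sigma_\beta R_\beta^T ,
\end{equation}
so these are the quantities in the theorem.

\emph{Coefficients.} We have $\check D=D+[\,0\ \ \Delta\,]$,
$Z=W\Theta+\xi+\Delta$ and $Y=\check D\beta+\varepsilon-\Delta\beta_x$. By
Lemma~\ref{lem:embedding}, both $M^T\Delta$ and $\Delta^T\Delta$ are
$O_p(\sigma_n^2)=o_p(\sqrt n)$. Therefore $\check D^T\check D/n\to\Gamma_\beta$ in
probability, and the normal equations read
\begin{align*}
  W^TW(\check\Theta-\Theta)&=W^T(\xi+\Delta)=W^T\xi+o_p(\sqrt n),\\
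  \check D^T\check D(\check\beta-\beta)&=\check D^T(\varepsilon-\Delta\beta_x)
     =D^T\varepsilon+o_p(\sqrt n).
\end{align*}
By Lemma~\ref{lem:score} and Slutsky's theorem,
\begin{equation}\label{eq:joint}
  \sqrt n\begin{pmatrix}\vecc(\check\Theta-\Theta)\\ \check\beta-\beta\end{pmatrix}
  \to\cN\big(0,\diag(\Sigma_\Theta,\Sigma_\beta)\big).
\end{equation}

\emph{Covariances.} Lemma~\ref{lem:embedding} gives
$|\Delta|_4\le n^{-1/4}\norm{\Delta}_F=o_p(1)$. The matrices $W$, $D$, $\varepsilon$
and $\xi$ are $O_p(1)$ in the norm $|\cdot|_4$. By \eqref{eq:joint}, the differences
\[
  \check D-D=[\,0\ \ \Delta\,],\qquad
  \check\varepsilon-\varepsilon=-\Delta\beta_x-\check D(\check\beta-\beta),\qquad
  \check\xi-\xi=\Delta-W(\check\Theta-\Theta)
\]
are then $o_p(1)$ in that norm. Each entry of $\check\Omega_\beta$ or
$\check\Omega_\Theta$ has the form $n^{-1}\sum_ia_ib_ic_ie_i$, where $a,b,c,e$ are
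columns of $\check D$, $\check\varepsilon$ or $\check\xi$. H\"older's inequality
bounds any such average by $|a|_4|b|_4|c|_4|e|_4$, so removing the checks one factor
at a time changes it by $o_p(1)$. Assumption~\ref{ass:moments} now gives
$\check\Sigma_\beta\to\Sigma_\beta$ and $\check\Sigma_\Theta\to\Sigma_\Theta$ in
probability. These limits are positive definite, and the theorem follows from
\eqref{eq:joint}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:embedding}}\label{app:embedding}

We begin with the deterministic inequality.

\begin{lemma}\label{lem:deterministic}
Let $A=XX^T+E$. Suppose that $Z\in\R^{n\times d}$ satisfies $AZ=ZZ^TZ$ and
$X^TZ\succeq0$, and that the smallest eigenvalue $\lambda$ of $Z^TZ$ is positive.
Then every matrix $V$ with $n$ rows satisfies
\begin{equation}\label{eq:key}
  \norm{V^T(Z-X)}_F\le\frac{\norm{V^TEZ}_F}{\lambda}
     +\frac{\norm{V^TX}\,\norm{Z^TEZ}_F}{\lambda^2}.
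\end{equation}
\end{lemma}

\begin{proof}
Put $G=Z^TZ$, $H=X^TZ=Z^TX$ and $K=G-H$. The hypothesis on $AZ$ says that
$ZG=XH+EZ$. Subtracting $XG$ from this equation, or multiplying it by $Z^T$, gives
respectively
\[
  (Z-X)G=EZ-XK
  \qquad\text{and}\qquad
  Z^TEZ=G^2-H^2=KG+HK .
\]
Since $H\succeq0$, the second identity implies
\[
  \lambda\norm{K}_F^2\le\tr(K^TKG)+\tr(K^THK)=\tr(K^TZ^TEZ)
  \le\norm{K}_F\norm{Z^TEZ}_F ,
\]
so $\norm{K}_F\le\norm{Z^TEZ}_F/\lambda$. Now multiply the first identity by $V^T$ on
the left and by $G^{-1}$ on the right, and take norms.
\end{proof}

The required bounds on the noise come from moments.

\begin{lemma}\label{lem:noise}
Under Assumptions~\ref{ass:network}--\ref{ass:moments}, $\norm{EM}_F$ and
$\norm{M^TEM}_F$ are $O_p(n\sigma_n)$, and $\norm{E}=o_p(n)$.
\end{lemma}

\begin{proof}
For $\cF$-measurable $u,v\in\R^n$, split $u^TEv=\sum_{i,j}u_iE_{ij}v_j$ into the sums
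over $i<j$, $i>j$ and $i=j$. Each has conditional $L^2$ norm at most
$\sigma_n\norm{u}\norm{v}$: the first two because their terms are orthogonal, and the
third because $\sum_i|u_iv_i|\le\norm{u}\norm{v}$. Summing over pairs of columns, we
obtain for every $\cF$-measurable $V$
\[
  \E\big[\norm{V^TEM}_F^2\mid\cF\big]\le9\sigma_n^2\norm{V}_F^2\norm{M}_F^2 .
\]
Markov's inequality with $V=I_n$ and $V=M$ gives the first two claims.

Let $F$ be $E$ with its diagonal set to zero, and expand
$\tr F^4=\sum_{i,j,k,l}F_{ij}F_{jk}F_{kl}F_{li}$. A term with $i\ne k$ and $j\ne l$
has mean zero, since it either contains a diagonal entry or has four distinct
indices. The other terms are nonnegative, and so
\[
  \E\norm{F}^4\le\E\tr F^4\le2\sum_{i,j,l}\E[F_{ij}^2F_{il}^2]
  \le2\,(n^3\sigma_n^4+n^2\cdot n\sigma_n^4),
\]
where we separated $j\neq l$ from $j=l$. Also
$\E\norm{E-F}^4\le\sum_i\E E_{ii}^4\le n^2\sigma_n^4$. Hence
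$\norm{E}=O_p(n^{3/4}\sigma_n)=o_p(n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embedding}]
By Weyl's inequality, the ordered eigenvalues of $A$ and $XX^T$ differ by at most
$\norm{E}=o_p(n)$. Since $X^TX/n$ has a positive definite limit, the $d$ largest
eigenvalues of $A/n$ converge in probability to positive constants, and the others
converge uniformly to zero. With probability tending to one, $\widehat S$ therefore
consists of the $d$ largest eigenvalues of $A$, and
$A\Xhat=\Xhat\widehat S=\Xhat\Xhat^T\Xhat$. Multiplying by $Q^T$ gives $AZ=ZZ^TZ$.
Thus Lemma~\ref{lem:deterministic} applies, with $\lambda^{-1}=O_p(n^{-1})$ and
$\norm{Z}=O_p(\sqrt n)$.

First take $V=I_n$ in \eqref{eq:key}, and use
$\norm{Z^TEZ}_F\le\norm{Z}\,\norm{EZ}_F$. This gives
$\norm{\Delta}_F\le O_p(n^{-1})\norm{EZ}_F$, so by Lemma~\ref{lem:noise},
\[
  \norm{EZ}_F\le\norm{EX}_F+\norm{E}\,\norm{\Delta}_F
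  \le O_p(n\sigma_n)+o_p(1)\norm{EZ}_F .
\]
Moving the last term to the left yields $\norm{EZ}_F=O_p(n\sigma_n)$, and hence
$\norm{\Delta}_F=O_p(\sigma_n)$.

By these two bounds and Lemma~\ref{lem:noise}, and because $\sigma_n\ge1$ and $X$ is
a submatrix of $M$,
\begin{align*}
  M^TEZ&=M^TEX+(EM)^T\Delta=O_p(n\sigma_n^2),\\
  Z^TEZ&=X^TEZ+\Delta^TEZ=O_p(n\sigma_n^2).
\end{align*}
Now take $V=M$ in \eqref{eq:key}. Since $\norm{M^TX}=O_p(n)$, we conclude that
$\norm{M^T\Delta}_F=O_p(\sigma_n^2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:score}}\label{app:score}

For identically distributed nodes the lemma is the classical central limit theorem.
The general case needs only a truncation.

\begin{proof}
The vector in the lemma is $n^{-1/2}\sum_i\psi_i^T$, where the rows
$\psi_i=(\xi_i\otimes W_i,\ \varepsilon_iD_i)$ are independent, have mean zero and
satisfy $\norm{\psi_i}\le C\norm{D_i}\norm{M_i}$. Write $\overline\E$ for
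$n^{-1}\sum_i\E$. Since $\overline\E\norm{M_i}^4$ is bounded, so is
$\overline\E\norm{\psi_i}^2$. For all $r,t>0$, the Cauchy--Schwarz and Markov
inequalities give
\begin{align*}
  \Big(\overline\E\big[\norm{\psi_i}^2\ind{\norm{\psi_i}>t}\big]\Big)^2
  &\le C\,\overline\E\big[\norm{D_i}^4\ind{\norm{\psi_i}>t}\big]\\
  &\le C\sup_i\E\big[\norm{D_i}^4\ind{\norm{D_i}>r}\big]+Cr^4/t^2 .
\end{align*}
By uniform integrability, the left side tends to zero as $t\to\infty$, uniformly in
$n$. This gives Lindeberg's condition.

It also gives $n^{-1}\sum_i\psi_i^T\psi_i-\overline\E[\psi_i^T\psi_i]\to0$ in
probability. Indeed, the terms with $\norm{\psi_i}\le t$ contribute variance at most
$t^4/n$ to each entry, and the remaining terms are uniformly small in $L^1$ for large
$t$. By Assumption~\ref{ass:moments}, the diagonal blocks of
$\overline\E[\psi_i^T\psi_i]$ therefore converge to $\Omega_\Theta$ and
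$\Omega_\beta$. The off-diagonal blocks are zero, because $\xi_i$ is a function of
$D_i$ and $\E[\varepsilon_i\mid D_i]=0$. The Lindeberg--Feller theorem completes the
proof.
\end{proof}

\section{Proof of Corollary~\ref{cor:causal}}

\begin{proof}
By \eqref{eq:equivariance}, passing from hats to checks leaves $\widehat\beta_t$ and
$\widehat\Sigma_{\beta_t}$ unchanged. It replaces $\widehat\theta_t$ and
$\widehat\beta_x$ by $\widehat\theta_tQ^T$ and $Q\widehat\beta_x$, and it conjugates
$\widehat\Sigma_{\theta_t}$ and $\widehat\Sigma_{\beta_x}$ by $Q$. The effect
estimates and their variance estimates are thus unchanged. Apply the delta method to
\eqref{eq:joint}. The limiting variances are $(t-t^*)^2\Sigma_{\beta_t}$ and
$(t-t^*)^2(\beta_x^T\Sigma_{\theta_t}\beta_x+\theta_t\Sigma_{\beta_x}\theta_t^T)$.
They are positive under the stated conditions, and by the proof of
Theorem~\ref{thm:main} they are the limits in probability of $\widehat v_{\rm nde}$
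and $\widehat v_{\rm nie}$.
\end{proof}

\end{document}
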